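# Regularized smoothing for dynamic games with shared constraints can accumulate at every equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized smoothing method of Chen and Wang solves a dynamic game with shared constraints through a monotone differential variational inequality. Its controls converge weakly along a subsequence when the regularization parameter λ and the smoothing parameter μ = o(λ) tend to zero. We ask how far this can be improved under their hypothesis that the induced state dynamic is single-valued. We construct a two-player game with polynomial costs and a unique equilibrium state in which every equilibrium control is a strong $L^2$ cluster point of the computed controls. The same costs work for every compact convex shared constraint of a given dimension, every horizon, every smoothing density with finite first moment and every choice of μ = o(λ). Convergence to the least norm equilibrium is undecidable for games of this kind. For autonomous linear-quadratic games with polyhedral constraints and a short horizon, the weak convergence is strong. With quadratic constraints, there may be no strongly convergent subsequence.

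**Keywords** Generalized Nash game · Differential variational inequality · Regularization · Smoothing · Least norm solution

**Mathematics Subject Classification** 90C33 · 91A23 · 65K15

## 1 Introduction

In a dynamic Nash equilibrium problem with shared constraints, several players solve optimal control problems that are coupled through the costs and through a common restriction on the controls. Chen and Wang [4] compute equilibria from a differential variational inequality (DVI)

$$\dot x(t)=F(t,x(t),u(t)),\qquad u(t)\in \mathcal S(t,x(t)),\qquad \Gamma(x(0),x(T))=0. \tag{1}$$

Here $\mathcal S(t,x)=\mathrm{SOL}(U,\Psi(t,x,\cdot))$ is the set of $u\in U\subseteq R^m$ such that $(u'-u)^T\Psi(t,x,u)\ge0$ for all $u'\in U$, and $\Psi(t,x,\cdot)$ is monotone. Their method adds $\lambda u$ to $\Psi$ and smooths the projection onto $U$ at a scale $\mu=o(\lambda)$.

For a solvable static monotone variational inequality (VI), Tikhonov regularization converges to the least norm solution [5], and [4, Theorem 3] extends this to the smoothed problem. Sznajder and Gowda [15] studied convergence of the whole path for polynomial $P_0$ complementarity problems. For DVIs, the general convergence theorems give weak limits of subsequences of the controls [3,6,11].

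The analysis in [4] assumes either that $\mathcal S$ is lower semicontinuous or that $\mathcal F(t,x)=F(t,x,\mathcal S(t,x))$ is a singleton. Theorem 5 there produces a weakly convergent subsequence, and identifies its limit as a solution provided that the convergence is strong. Theorem 6 gives an approximate least norm property if, in addition, the state error is $O(\lambda)$. This leaves two questions. Must the convergence be strong? Which equilibria can the method approach?

Under lower semicontinuity, a short argument gives uniform convergence of a subsequence to the least norm selection. Our main result is that under the singleton hypothesis no selection principle is possible, even for polynomial data. We construct a game whose equilibrium controls form a copy of $L^2(0,T;Z)$, where $Z$ is an arbitrary nonempty compact convex shared constraint set. For small λ the regularized system has exactly one solution, and this path accumulates strongly at every equilibrium. The same construction shows that no algorithm can recognize the polynomial games for which the method converges to the least norm equilibrium.

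We also answer the first question. Under the singleton hypothesis, the convergence is strong for autonomous linear-quadratic games with polyhedral constraints on short horizons. It can fail along every subsequence if two of the constraints are parabolas.

Failures of convergence are known for other regularizations. Ziliotto [16] gave one for the vanishing discount limit of a Hamilton–Jacobi equation, and Osborne and Smears [10] gave regularized mean field games whose densities converge only weakly in $H^1$. Our construction uses the idea, found in Boshernitzan [1], that an elementary formula with finitely many parameters can be dense in a function space; see also Bournez and Pouly [2]. The encoding of Diophantine equations follows Richardson [12]. The new step is Lemma 2, which runs a prescribed rational differential equation inside the regularization error of a game whose equilibrium state does not move.

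Sect. 2 fixes the notation and assumptions. Sect. 3 contains the positive results. Sect. 4 treats polynomial games, and Sect. 5 gives the linear-quadratic example.

## 2 Problem formulation

Player ν has a state $y_\nu$ and a control $u_\nu$, with $\dot y_\nu=\Theta_\nu(t,y_\nu,u_\nu)$ and $y_\nu(0)=y^0_\nu$. Given the rivals' variables, the player minimizes

$$\psi_\nu(y(T))+\int_0^T\varphi_\nu(t,y(t),u(t))\,dt\quad\text{subject to } u(t)\in U\ \text{a.e.}$$

Let $v_\nu$ be the adjoint variable, $H_\nu=\varphi_\nu+v_\nu^T\Theta_\nu$ and $x=(v,y)$. The associated DVI (1) consists of the state equations, the adjoint equations

$$\dot v_\nu=-\nabla_{y_\nu}H_\nu,\qquad v_\nu(T)=\nabla_{y_\nu}\psi_\nu(y(T)),$$

and the VI with $\Psi=(\nabla_{u_\nu}H_\nu)_\nu$. A weak solution has $x$ absolutely continuous and $u$ integrable, and satisfies (1) almost everywhere. Let $\hat x^0$ be the solution of $\Gamma(x,x)=0$, and let $K$ be a closed cube centered at $\hat x^0$.

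**Assumption 1** The set $U$ is closed and convex, and $\psi_\nu$ is convex. With respect to $(y_\nu,u_\nu)$, the function $\varphi_\nu$ is convex and $\Theta_\nu$ is affine. The maps $F,\Psi,\Gamma$ are locally Lipschitz, $\Psi(t,x,\cdot)$ is monotone, and $\mathcal S(0,\hat x^0)$ is nonempty and bounded.

**Assumption 2** One of the following holds on $[0,T]\times K$:

(L) $\mathcal S$ is lower semicontinuous;

(S) $\mathcal F(t,x)$ is a singleton.

These assumptions imply the hypotheses of [4, Theorems 1, 4 and 5]. In particular, weak solutions of (1) are equilibria of the game [4, Theorem 1].

Throughout, $\rho$ is a probability density with $\kappa=\int|\tau|\rho(\tau)d\tau<\infty$ and mean $\bar\tau$. A *coupling* is any function $\mu=\mu(\lambda)\ge0$ with $\mu/\lambda\to0$ as $\lambda\downarrow0$. It need not be continuous, and $\mu\equiv0$ is allowed. With $e=(1,\dots,1)^T$ and $\Pi_U$ the Euclidean projection, the regularized smoothing system is

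$$\dot x=F(t,x,u),\quad u=\int_R\Pi_U\big(u-\Psi(t,x,u)-\lambda u-\mu\tau e\big)\rho(\tau)\,d\tau,\quad \Gamma(x(0),x(T))=0. \tag{2}$$

We write $(x_\lambda,u_\lambda)$ for a classical solution of (2), $|\cdot|$ for the Euclidean norm and $\|\cdot\|_C$ for the supremum norm. For an unconstrained component $u_j$, the second equation in (2) reads

$$\Psi_j+\lambda u_j+\mu\bar\tau=0. \tag{3}$$

In general, smoothing acts as a small perturbation of the regularized VI.

**Lemma 1** *Let $\lambda\le1$ and let $u$ satisfy the second equation in (2). There are $\hat u$ and $\delta$ such that*

$$\hat u\in\mathrm{SOL}(U,\Psi(t,x,\cdot)+\lambda(\cdot)+\delta),\qquad |u-\hat u|+|\delta|=O(\mu).$$

*The estimate is uniform on bounded sets of $(t,x,u)$, and globally uniform if $\Psi$ is affine.*

*Proof* Put $\hat u=\Pi_U(u-\Psi(t,x,u)-\lambda u)$. Since $\Pi_U$ is nonexpansive, $|u-\hat u|\le\kappa\sqrt m\,\mu$. The variational characterization of the projection gives the inclusion with $\delta=\Psi(t,x,u)-\Psi(t,x,\hat u)+(\lambda-1)(u-\hat u)$. □

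## 3 Convergence of the regularized smoothing method

The following elementary result is the upper bound against which our examples are measured.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Let $\lambda_k\downarrow0$ and let $(x_k,u_k)$ be uniformly bounded solutions of (2) with $x_k(t)\in K$. Suppose that $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^2$. Then $(x,u)$ is a weak solution of (1). In case (L), $u_k(t)$ converges uniformly to the least norm element of $\mathcal S(t,x(t))$.*

*Proof* Let $t_k\to t$. Passing to the limit in Lemma 1 shows that every cluster point $\bar u$ of $u_k(t_k)$ lies in $\mathcal S(t,x(t))$. This set is closed and convex, so Mazur's lemma gives $u(t)\in\mathcal S(t,x(t))$ a.e.

In case (S) it follows that $F(t,x_k(t),u_k(t))\to F(t,x(t),u(t))$ a.e. Dominated convergence yields the differential equation, and the boundary condition passes to the limit.

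In case (L), take $u'\in\mathcal S(t,x(t))$ and $u_k'\in\mathcal S(t_k,x_k(t_k))$ with $u_k'\to u'$. Let $\hat u_k,\delta_k$ be given by Lemma 1 at time $t_k$. Monotonicity gives $(\hat u_k-u_k')^T\Psi(t_k,x_k(t_k),\hat u_k)\ge0$, and hence

$$(\hat u_k-u'_k)^T(\hat u_k+\delta_k/\lambda_k)\le0 .$$

Thus $(\bar u-u')^T\bar u\le0$ for all $u'\in\mathcal S(t,x(t))$, which characterizes the least norm element. Since $t_k\to t$ was arbitrary, the convergence is uniform, and again we can pass to the limit in (2). □

**Theorem 2** *Suppose that Assumption 1 and (S) hold, that $F,\Psi,\Gamma$ are affine and independent of $t$, and that $U$ is polyhedral. There is $T_0>0$ such that for $T\le T_0$, every sequence as in Theorem 1 satisfies $\|x_k-x\|_C=O(\lambda_k)$ and $\|u_k-u\|_{L^2}\to0$.*

*Proof* We omit $t$ from the data and write $\Psi(x,u)=Ax+Bu+\Psi(0,0)$. The set

$$\Sigma=\{(x,u,\delta)\mid u\in\mathrm{SOL}(U,\Psi(x,\cdot)+\delta)\}$$

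is a finite union of polyhedra $\Sigma_j$, as one sees by enumerating active sets [13]. Hence the graph of the function $\mathcal F$ over $K$ is a finite union of polyhedra. So $\mathcal F$ is continuous and piecewise affine on $K$, with some Lipschitz constant $L$.

Let $(x,u,\delta)\in\Sigma_j$ with $x\in K$ and $u$ in a fixed bounded set. If δ is small enough, compactness shows that $\Sigma_j$ meets $K\times R^m\times\{0\}$. By Hoffman's error bound [8], the intersection contains a point within $O(|\delta|)$ of $(x,u,\delta)$. Therefore $|F(x,u)-\mathcal F(x)|=O(|\delta|)$, and Lemma 1 gives

$$\dot x_k=\mathcal F(x_k)+O(\lambda_k).$$

Let $L'$ be a Lipschitz constant of $y\mapsto(\nabla_{y_\nu}\psi_\nu(y))_\nu$. The boundary conditions imply

$$\|x_k-x\|_C\le(2+L')T\,\|\dot x_k-\dot x\|_C\le(2+L')T\big(L\|x_k-x\|_C+O(\lambda_k)\big).$$

Choose $T_0$ with $(2+L')LT_0<1$. Then $w_k=(x_k-x)/\lambda_k$ and $\dot w_k$ are uniformly bounded. Every subsequence thus has a further subsequence along which $w_k$ converges uniformly to some $w$.

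Fix $t$ and $u'\in\mathcal S(x(t))$. Lemma 1 and monotonicity give

$$(\hat u_k-u')^T\big(\hat u_k+Aw_k(t)+o(1)\big)\le0 .$$

Hence $u_k(t)\to\Pi_{\mathcal S(x(t))}(-Aw(t))$ along that subsequence. By dominated convergence it converges in $L^2$, necessarily to $u$. □

The term $Aw(t)$ can move the limit away from the least norm element.

*Example 1* Let $T\le1$, and take zero initial states and terminal costs. Player 1 has control $c\in R$, dynamic $\dot y_1=1-c$ and running cost $\frac12(1-c)^2$. Player 2 has control $s\in[-1,1]$, dynamic $\dot y_2=0$ and running cost $-y_1s$. Assumption 1 and (S) hold, and the equilibria have $c=1$, $y=0$ and arbitrary $s$. By (3), $y_1=\lambda t(1+o(1))$ in (2). Lemma 1 then gives $s_\lambda(t)\to t$, whereas the least norm equilibrium has $s=0$.

*Remark 1* Thus the least norm convergence announced in the abstract of [4] can fail under (S). For $T<1/3$, Example 1 also violates inequality (31) of [4] as printed. The factor $T$ there should be $\sqrt T$, which is what the Cauchy–Schwarz inequality gives.

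## 4 Cluster points for polynomial games

### 4.1 Realizing a differential equation in the regularization error

Fix positive integers $k_1,k_2,d$ and an odd integer $M\ge3$. Let $k=k_1+k_2$, and let $Z\subset R^k$ be nonempty, compact and convex. For $\nu=1,2$, player ν has state $y_\nu=(z_\nu,\xi_\nu)\in R\times R^d$ and control $u_\nu=(c_\nu,a_\nu,s_\nu)\in R\times R^d\times R^{k_\nu}$. The initial states and terminal costs are zero. The only constraint is the shared constraint $s=(s_1,s_2)\in Z$. The dynamics and running costs are

$$\begin{aligned}
&\dot z_\nu=1-c_\nu,\qquad \dot\xi_\nu=a_\nu,\\
&\varphi_\nu=\frac{(1-c_\nu)^{M+1}+\sum_{j=1}^d a_{\nu,j}^{M+1}}{M+1}+\frac{b^2}{2}\big(|a_\nu|^2+|s_\nu|^2\big)-q^Ta_\nu-\tilde q_\nu^Ts_\nu .
\end{aligned}\tag{4}$$

Here $b$, $q$ and $\tilde q=(\tilde q_1,\tilde q_2)$ are polynomials in $(t,z,\xi)$ that vanish at $z=0$. In $\varphi_\nu$ they are evaluated at the *rival's* state $(z_{3-\nu},\xi_{3-\nu})$. These games have separable costs in the sense of [4, Example 2].

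**Proposition 1** *Every game (4) satisfies Assumption 1, and $\mathcal F(t,x)$ is a singleton for all $(t,x)$. Its equilibria, and also the weak solutions of its DVI, are given by the zero state and the controls in*

$$\mathcal E=\{u\mid c_1=c_2=1,\ a_1=a_2=0,\ s\in L^2(0,T;Z)\}.$$

*Proof* The function $\varphi_\nu$ is convex in $u_\nu$ and does not depend on $y_\nu$ or $u_{3-\nu}$. So $\Psi(t,x,\cdot)$ is the gradient of the convex function $H_1+H_2$. This function is the sum of a strictly convex coercive function of $(c_1,a_1,c_2,a_2)$ and a convex function of $s$. Hence $\mathcal S(t,x)$ is nonempty and compact, and its elements differ only in $s$, which does not enter $F$.

At an equilibrium $c_\nu=1$ a.e., since $c_\nu$ affects the cost of player ν only through $(1-c_\nu)^{M+1}$. Then $z_1=z_2=0$, so $b,q,\tilde q$ vanish. Optimality now forces $a_\nu=0$ and places no condition on $s$. The same argument applies to the DVI, because its adjoint equations give $v\equiv0$. □

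Consider now a system with an output,

$$\dot w=f(t,w,\varepsilon),\qquad w(0)=w^0\in R^d,\qquad\text{output } h(t,w,\varepsilon)\in R^k.\tag{5}$$

We call it *admissible* if $f=P/Q$ and $h=\tilde P/Q$ for polynomials $P,\tilde P,Q$, and if there are an integer $J\ge1$ and a constant $C_0\ge0$ such that

$$Q(t,w,\varepsilon)\ge\varepsilon^J,\qquad w^Tf(t,w,\varepsilon)\le C_0(1+|w|^2)$$

for all $t\ge0$, $w\in R^d$ and $0<\varepsilon\le1$.

**Lemma 2** *Given an admissible system (5) and an integer $r\ge1$, one can construct $M,b,q,\tilde q$ with the following property. For every $Z$, $T$, $\rho$ and coupling, and all sufficiently small λ, system (2) for the game (4) has exactly one solution. Moreover, there are $\varepsilon=\varepsilon(\lambda)>0$ with $\varepsilon^M/\lambda\to1$ and uniformly bounded functions $w_\lambda$ on $[0,T]$ such that:*

(i) *$w_\lambda(0)=w^0$ and $\dot w_\lambda=f(t,w_\lambda,\varepsilon)+\eta_\lambda$, where $\|\eta_\lambda\|_{L^1}=O(\varepsilon^r)$;*

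(ii) *$\|s_\lambda-\Pi_Z(h(\cdot,w_\lambda,\varepsilon))\|_{L^2}\to0$;*

(iii) *$x_\lambda\to0$ uniformly, and $(c_\nu,a_\nu)\to(1,0)$ in $L^2$ for $\nu=1,2$.*

*Proof* Let $n$ bound the degrees of $P,\tilde P,Q$. Put $l=J+1$ and $D=(l+1)(n+1)$, and choose an odd integer

$$M\ge2D+2J+4D(l+r).$$

Define

$$b=(tz)^DQ,\qquad q=b\,(tz)^D(z/t)^lP,\qquad\tilde q=b\,(tz)^D\tilde P,$$

where $P,\tilde P,Q$ are evaluated at $(t,\ w^0+(t/z)^l\xi,\ z/t)$. Apart from $b$, each factor multiplying $(tz)^D$ has a denominator dividing $t^{n+l}z^{ln}$. So $b,q,\tilde q$ are polynomials in $(t,z,\xi)$ that vanish at $z=0$.

In (2) we have $v\equiv0$. By (3), $1-c_1=1-c_2=\varepsilon$, where ε is the unique real root of

$$\varepsilon^M+\lambda\varepsilon=\lambda+\mu\bar\tau .$$

For small λ the root is positive. It tends to zero, and $\varepsilon^M/\lambda\to1$. Thus $z_1=z_2=\varepsilon t$. Again by (3),

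$$a_{\nu,j}^M+(b^2+\lambda)a_{\nu,j}=q_j-\mu\bar\tau. \tag{6}$$

This determines $a_\nu$ as a smooth function of $t$ and the rival's state. So $(\xi_1,\xi_2)$ solves a smooth initial value problem that is symmetric in the players. By uniqueness, $\xi_1=\xi_2=:\xi$ and $a_1=a_2=:a$ as long as the solution exists.

Set $w=w^0+\varepsilon^{-l}\xi$. For $t>0$ we have

$$b=t^{2D}\varepsilon^DQ(t,w,\varepsilon),\qquad q=b^2\varepsilon^lf(t,w,\varepsilon),\qquad\tilde q=b^2h(t,w,\varepsilon).$$

Let $\sigma(t)=\lambda/(b^2+\lambda)$. On any interval of existence, the choice of $M$ gives

$$\int\sigma\,dt\le\int_0^\infty\frac{dt}{1+t^{4D}\varepsilon^{2D+2J}/\lambda}=O\big((\lambda\varepsilon^{-2D-2J})^{1/(4D)}\big)=O(\varepsilon^{l+r}). \tag{7}$$

Put $R_0=\exp(C_0T)\big(\sqrt{1+|w^0|^2}+1\big)$, and consider the largest initial subinterval of $[0,T]$ on which $|w|\le R_0+1$. There $|f|+|h|=O(\varepsilon^{-J})$, so $a^*:=\varepsilon^lf=O(\varepsilon)$. Substituting $a^*$ in (6) leaves the residual

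$$(a_j^*)^M+\lambda a_j^*+\mu\bar\tau=O(\lambda).$$

The left side of (6) has derivative at least $b^2+\lambda$. Therefore $|a-a^*|=O(\sigma)$. Since $\dot w=\varepsilon^{-l}a$, estimate (7) proves (i) on this subinterval.

For small λ we have $\|\eta_\lambda\|_{L^1}\le1$ there, and

$$\frac d{dt}\sqrt{1+|w|^2}\le C_0\sqrt{1+|w|^2}+|\eta_\lambda|.$$

Gronwall's inequality gives $|w|\le R_0$. So the subinterval is all of $[0,T]$, and (i) holds. Statement (iii) follows from $\xi=O(\varepsilon^l)$, $|a|=O(\varepsilon+\sigma)$ and (7).

It remains to determine $s$. Put $\gamma=b^2+\lambda$, which lies in $(0,1)$ for small λ. The equation for $s$ is

$$s=\int_R\Pi_Z\big((1-\gamma)s+\tilde q-\mu\tau e\big)\rho(\tau)\,d\tau .$$

Its right side is a contraction with factor $1-\gamma$. So it has a unique solution, which is continuous in $t$. For $\mu=0$ the fixed point is $\Pi_Z(\tilde q/\gamma)=\Pi_Z((1-\sigma)h)$. Comparing the two contractions gives

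$$|s-\Pi_Z(h)|\le\kappa\sqrt k\,\mu/\lambda+\sigma|h| .$$

By (7), the right side tends to zero in $L^1$. Since $Z$ is bounded, (ii) follows. □

### 4.2 A path that approaches every equilibrium

We use Kronecker's theorem in the following form [7, Ch. XXIII]. If $\omega_1,\dots,\omega_n$ are linearly independent over the rationals, then $\{(\omega_1\tau,\dots,\omega_n\tau)\mid\tau\ge\tau_0\}$ is dense modulo $2\pi$ for every $\tau_0$.

The first step extracts several free parameters from the single number λ. Identify the complex plane with $R^2$, and let $\omega_j$ be the square root of the $j$th prime. For $j=1,\dots,n$ consider

$$\dot X_j=\mathrm i\,\omega_j\Big(\frac1{t+\varepsilon^{r+1}}-\frac1{t+\varepsilon^{r}}\Big)X_j,\qquad X_j(0)=1,\qquad p_j=\frac1{\varepsilon+(\mathrm{Re}\,X_j)^2}. \tag{8}$$

**Lemma 3** *Suppose that an admissible system contains the equations (8), and apply Lemma 2 with the same $r$. Put $\bar p_j=1/(\varepsilon+\cos^2(\omega_j\log\varepsilon))$. Then, along $w_\lambda$,*

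$$|p_j(t)-\bar p_j|=O(\varepsilon^{r-2}/t)\quad(0<t\le T),\qquad\|p_j-\bar p_j\|_{L^1}=O(\varepsilon^{r-3}).$$

*Every point of $[1,\infty)^n$ is a limit of $\bar p$ along some sequence $\lambda\downarrow0$.*

*Proof* The integral over $[0,t]$ of the bracket in (8) is

$$\log\frac1\varepsilon-\log\frac{t+\varepsilon^r}{t+\varepsilon^{r+1}},$$

and the last logarithm lies in $[0,\varepsilon^r/t]$. The equation is a rotation, so the perturbation $\eta_\lambda$ changes $X_j$ by at most $\|\eta_\lambda\|_{L^1}$. Hence

$$X_j(t)=\exp(-\mathrm i\omega_j\log\varepsilon)+O(\varepsilon^r/t).$$

The function $\zeta\mapsto1/(\varepsilon+\zeta^2)$ has Lipschitz constant at most $\varepsilon^{-2}$, which gives the first estimate. The second follows by integration, using $|p_j-\bar p_j|\le1/\varepsilon$ on $[0,\varepsilon^r]$.

Finally, $\log\varepsilon=M^{-1}\log\lambda+o(1)$ for every coupling. The last assertion therefore follows from Kronecker's theorem. □

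The second step turns two parameters into an arbitrary function. For $\alpha,\beta\ge1$ let

$$\phi_\alpha(t)=\int_0^t\exp(\tau)\sin(\alpha\tau)\,d\tau,\qquad g_{\alpha,\beta}(t)=\beta\int_0^t\cos\big(\beta^2\phi_\alpha(\tau)\big)\,d\tau .$$

**Lemma 4** *The functions $g_{\alpha,\beta}$ are dense in the real measurable functions on $[0,T]$ with respect to convergence in measure.*

*Proof* It suffices to approximate a $C^1$ function $g$ with $g(0)=0$. The critical points of $\phi_\alpha$ are $t_j=j\pi/\alpha$. With $\chi=-\exp(\pi/\alpha)$,

$$\phi_\alpha(t_j)=\frac{\alpha(1-\chi^j)}{1+\alpha^2},\qquad\phi_\alpha''(t_j)=\alpha\chi^j .$$

Choose α so that χ is transcendental, which excludes only countably many values. Then the numbers $\phi_\alpha(t_j)$, $j\ge1$, are linearly independent over the rationals.

Put $A_j=(2\pi/(\alpha|\chi|^j))^{1/2}$. For fixed α and fixed noncritical $t$, the stationary phase formula [14, Ch. VIII] gives, as $\beta\to\infty$,

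$$g_{\alpha,\beta}(t)=\frac{A_0}{2\sqrt2}+\sum_{0<t_j<t}A_j\cos\Big(\beta^2\phi_\alpha(t_j)+(-1)^j\frac\pi4\Big)+o(1).$$

The first term comes from the critical endpoint $t_0=0$.

For $t_j\le T$ we have $A_j\ge(2\pi\exp(-T)/\alpha)^{1/2}$, while $|g(t_j)-g(t_{j-1})|\le\pi\|g'\|_C/\alpha$. For large α, each increment is therefore at most $A_j$ in absolute value. By Kronecker's theorem there is a sequence $\beta\to\infty$ along which the $j$th summand tends to $g(t_j)-g(t_{j-1})$, simultaneously for all $0<t_j\le T$.

Along this sequence $g_{\alpha,\beta}$ converges a.e. to a step function that differs from $g$ by $O(\alpha^{-1/2})$. Letting $\alpha\to\infty$ proves the lemma. □

**Theorem 3** *For all $k_1,k_2\ge1$ there are polynomial costs of the form (4) with the following property. Let the nonempty compact convex set $Z\subset R^{k_1+k_2}$, the horizon $T$, the density ρ and the coupling be arbitrary. Then (2) has exactly one solution for all small λ, $x_\lambda\to0$ uniformly, and the set of strong $L^2$ cluster points of $u_\lambda$ as $\lambda\downarrow0$ is the whole equilibrium set $\mathcal E$.*

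*Proof* Take $r=5$ and the equations (8) with $n=2k$. For $j=1,\dots,k$ add complex variables $W_j,V_j$ and a real variable $Y_j$, with

$$\dot W_j=(1+\mathrm ip_j)W_j,\qquad\dot V_j=\mathrm i\,p_{k+j}^2(\mathrm{Im}\,W_j)V_j,\qquad\dot Y_j=\mathrm{Re}\,V_j .$$

The initial values are $W_j(0)=V_j(0)=1$ and $Y_j(0)=0$. The output is $h_j=p_{k+j}Y_j$.

A common denominator for this system is

$$Q=(t+\varepsilon^5)(t+\varepsilon^6)\prod_{j=1}^{2k}\big(\varepsilon+(\mathrm{Re}\,X_j)^2\big)^2\ge\varepsilon^{11+4k}.$$

Also $w^Tf=\sum_j(|W_j|^2+Y_j\mathrm{Re}\,V_j)\le|w|^2$. So the system is admissible. Let the costs be those of Lemma 2, which gives the uniqueness and the convergence of the states. By parts (ii) and (iii) of that lemma, every cluster point lies in $\mathcal E$.

Fix $\alpha_j,\beta_j\ge1$. By Lemma 3 there is a sequence $\lambda\downarrow0$ along which $\bar p_j\to\alpha_j$ and $\bar p_{k+j}\to\beta_j$. Then $p_j\to\alpha_j$ and $p_{k+j}\to\beta_j$ in $L^1$. Moreover $p_{k+j}^2\to\beta_j^2$ in $L^1$, since

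$$\|p_{k+j}^2-\bar p_{k+j}^2\|_{L^1}\le2\varepsilon^{-1}\|p_{k+j}-\bar p_{k+j}\|_{L^1}=O(\varepsilon).$$

Regard the equations for $W_j$ and $V_j$ as linear equations with given coefficients. Their propagators have modulus at most $\exp(T)$, so $\eta_\lambda$ contributes only $O(\varepsilon^5)$. We obtain, successively and uniformly on $[0,T]$,

$$W_j\to\exp((1+\mathrm i\alpha_j)t),\qquad V_j\to\exp(\mathrm i\beta_j^2\phi_{\alpha_j}),\qquad Y_j\to g_{\alpha_j,\beta_j}/\beta_j .$$

Hence $h_j\to g_{\alpha_j,\beta_j}$ in $L^1$. By Lemma 2, the element of $\mathcal E$ with

$$s=\Pi_Z(g_{\alpha_1,\beta_1},\dots,g_{\alpha_k,\beta_k})$$

is a strong cluster point. By Lemma 4 and the boundedness of $Z$, these functions are dense in $L^2(0,T;Z)$. The set of cluster points is closed, so it equals $\mathcal E$. □

*Remark 2* Theorem 1 says that cluster points are equilibria. Theorem 3 shows that under (S) this inclusion can be an equality, whatever the density and however small μ is taken. The degree of the costs is large, and we have not tried to minimize it. The function $\mathcal F$ in this example is not Lipschitz, which the hypotheses of [4] allow.

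### 4.3 Deciding convergence to the least norm equilibrium

One might still hope for a test that identifies the games on which the method selects the least norm equilibrium. No such test exists.

**Theorem 4** *Let $Z=\{s\in R^2\mid s\ge0,\ s_1+s_2\le1\}$, and fix $T$, ρ and a coupling. No algorithm decides, for games (4) with real algebraic coefficients, whether $u_\lambda$ converges to the least norm equilibrium. This holds for both weak and strong convergence, even if (2) is promised to have a unique solution for small λ.*

*Proof* It is undecidable whether an integer polynomial $\Delta(p_1,\dots,p_n)$ has a zero in positive integers [9]. Given Δ, compute an integer polynomial $\Lambda\ge1$ such that $\Lambda(p)\ge|\nabla\Delta(p')|^2$ whenever $|p'-p|_\infty\le1$. A large multiple of a power of $1+|p|^2$ will do. Define

$$E(p,W)=\Delta(p)^2+\Lambda(p)\sum_{j=1}^n|W_j-1|^2,\qquad E_0(p)=E\big(p,(\exp(2\pi\mathrm ip_j))_j\big).$$

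If $p^*$ is a positive integer zero of Δ, then $E_0(p^*)=0$. Suppose instead that there is no such zero. Let all $p_j>1/2$, and let $p^*$ be a nearest integer point. Since $|\exp(2\pi\mathrm ip_j)-1|\ge|p_j-p_j^*|$,

$$1\le\Delta(p^*)^2\le2\Delta(p)^2+2\Lambda(p)|p-p^*|^2\le2E_0(p). \tag{9}$$

Let $N$ be the degree of the real polynomial $E$, and put $r=2N+6$. To (8) add

$$\dot W_j=\frac{4\mathrm i\,p_j\,\varepsilon^{N+2}}{t^2+\varepsilon^{2N+4}}\,W_j,\qquad W_j(0)=1,\qquad h=(1-4E(p,W),\,0).$$

This system is admissible, with $w^Tf=0$. The game of Lemma 2 has real algebraic coefficients that can be computed from Δ.

Fix $t>0$. By Lemma 3, replacing $p_j$ by $\bar p_j$ changes the accumulated phase of $W_j$ by $O(\varepsilon^{r-3-(N+2)})=O(\varepsilon^{N+1})$. The resulting phase is

$$4\bar p_j\arctan(t/\varepsilon^{N+2})=2\pi\bar p_j+O(\varepsilon^{N+1}).$$

So $W_j(t)=\exp(2\pi\mathrm i\bar p_j)+O(\varepsilon^{N+1})$, and also $p_j(t)=\bar p_j+O(\varepsilon^{N+1})$. The gradient of $E$ is $O(\varepsilon^{-N})$ where $|p|_\infty\le1/\varepsilon$ and $W$ is bounded. Consequently

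$$h_1(t)=1-4E_0(\bar p)+o(1).$$

If Δ has no positive integer zero, then (9) gives $\Pi_Z(h(t))=0$ for all small λ. By dominated convergence and Lemma 2, $u_\lambda$ converges strongly to the least norm equilibrium, which has $s=0$.

If $p^*$ is such a zero, take a sequence $\lambda\downarrow0$ with $\bar p\to p^*$. Along it $s_\lambda\to(1,0)$ in $L^2$, so even weak convergence to the least norm equilibrium fails. □

## 5 A linear-quadratic illustration

We now show that Theorem 2 fails for curved constraints. The game has scalar states, zero initial states and zero terminal costs. Player 1 has controls $(a,s)$ and Player 2 has controls $(p,c,d_1,d_2)$, with

$$\begin{aligned}
\dot y_1&=a,&\varphi_1&=y_2(a-s),&&|s|\le1,\\
\dot y_2&=p+1-c,\quad&\varphi_2&=\tfrac12(p-y_1)^2+\tfrac14(d_1^2+d_2^2),\quad&&(1-c)^2\le d_1 .
\end{aligned}\tag{10}$$

The shared constraint is $a^2\le d_2$.

**Theorem 5** *The game (10) satisfies Assumption 1 and (S), and all weak solutions of its DVI have $x\equiv0$. Let $u^*$ be the control of least norm among them. For every $T$, ρ and coupling, system (2) has a unique solution for $\lambda\le1/2$, and*

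$$x_\lambda\to0\ \text{uniformly},\qquad u_\lambda\to u^*\ \text{weakly},\qquad\|u_\lambda-u^*\|_{L^2}^2\to T .$$

*In particular, $u_\lambda$ does not converge strongly along any sequence $\lambda\downarrow0$.*

*Proof* The map $\Psi(t,x,\cdot)$ is the gradient of a convex quadratic function, and the VI splits into the blocks $(a,d_2)$, $(c,d_1)$, $p$ and $s$. The first three have the unique solutions given by

$$a^3=-(y_2+v_1),\quad d_2=a^2,\quad(1-c)^3=-v_2,\quad d_1=(1-c)^2,\quad p=y_1-v_2 .$$

Since $s$ is bounded and does not enter $F$, Assumption 1 and (S) hold.

The adjoint variables vanish in both (1) and (2). So (1) reduces to $\dot y_1=-y_2^{1/3}$, $\dot y_2=y_1$. This system conserves $\frac12y_1^2+\frac34|y_2|^{4/3}$, and hence $y\equiv0$. The control $u^*$ has $c=1$ and all other components zero.

The matrix $\nabla_u\Psi$ is diagonal with entries in $\{0,\frac12,1\}$. For $\lambda\le1/2$, the second equation in (2) is therefore a fixed point equation for a contraction. Its solution is globally Lipschitz in $x$, so (2) has a unique solution on $[0,T]$.

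Apply Lemma 1 to the block $(a,d_2)$. The multiplier θ of the constraint satisfies

$$y_2+\lambda\hat a+\delta_1+2\theta\hat a=0,\qquad\theta=\max\{0,(\tfrac12+\lambda)\hat a^2+\delta_2\},$$

with $\delta_1,\delta_2=O(\mu)$. Thus

$$(1+2\lambda)\hat a^3+(\lambda+O(\mu))\hat a=-y_2+O(\mu).$$

Whenever $y_2=o(1)$, this gives $\hat a=o(1)$ and then $\hat a^3=-y_2+o(\lambda)$. By Hölder continuity of the cube root,

$$a=-y_2^{1/3}+o(\lambda^{1/3}).$$

The same computation applies to $1-c$, with $-\lambda$ in place of $y_2$. The block $(c,d_1)$ of (2) does not involve $t$ or $y$, so $\varepsilon:=1-c$ is constant and $\varepsilon=\lambda^{1/3}(1+o(1))$. For bounded $y_1$ the other blocks give

$$p=y_1+O(\lambda),\qquad s=\Pi_{[-1,1]}(y_2/\lambda)+o(1). \tag{11}$$

Put $\zeta=y_1+\varepsilon$ and $I=\frac12\zeta^2+\frac34|y_2|^{4/3}$, so that $I(0)=\varepsilon^2/2$. As long as $I\le\varepsilon^2$, we have, uniformly in $t$,

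$$\dot\zeta=-y_2^{1/3}+o(\varepsilon),\qquad\dot y_2=\zeta+O(\varepsilon^3),\qquad\dot I=o(\varepsilon^2).$$

It follows that $I=\frac12\varepsilon^2(1+o(1))$ on all of $[0,T]$. In particular $x_\lambda\to0$, and every component of $u_\lambda-u^*$ other than $s$ tends to zero uniformly.

Rescale by $\zeta=\varepsilon\alpha$, $y_2=\varepsilon^{3/2}\beta$ and $t=t_0+\varepsilon^{1/2}\tau$. Uniformly in $t_0$,

$$\alpha'=-\beta^{1/3}+o(1),\qquad\beta'=\alpha+o(1),\qquad\tfrac12\alpha^2+\tfrac34|\beta|^{4/3}=\tfrac12+o(1).$$

The limiting vector field is continuous, nonzero and tangent along the closed $C^1$ curve $\frac12\alpha^2+\frac34|\beta|^{4/3}=\frac12$. So every limiting solution runs around this curve with the same period $\tau_0$. The zeros of β are isolated. By the symmetry $(\alpha,\beta)\mapsto(-\alpha,-\beta)$, the function β is positive during half of each period.

By the Arzelà–Ascoli theorem, any sequence of rescaled solutions on $[0,\tau_0]$ with $\lambda\downarrow0$ has a subsequence converging uniformly to such a periodic solution. Since $\varepsilon^{3/2}/\lambda\to\infty$, (11) shows that $s\to\operatorname{sign}\beta$ a.e. along it. Hence the averages of $s_\lambda$ and $s_\lambda^2$ over subintervals of $[0,T]$ of length $\tau_0\varepsilon^{1/2}$ tend to $0$ and $1$, uniformly in the position of the subinterval. Therefore $s_\lambda\to0$ weakly and $\|s_\lambda\|_{L^2}^2\to T$. □

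In summary, the two alternatives in Assumption 2 lead to different theories. Under (L), the limits in Theorem 1 are uniform and have least norm. Under (S), they are equilibria, but the strong cluster set can be empty (Theorem 5) or can be the whole infinite-dimensional equilibrium set (Theorem 3).
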